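# A Sharp Threshold for Equilibrium Computation in General-sum Influence Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Christia et al. (2021) showed that budgeted influence games on networks with linear payoffs can be solved in polynomial time when they are constant-sum, that is, when all agents value the nodes identically. We determine how much disagreement efficient approximation can tolerate. The *spread* of a game with linear payoffs is the largest factor by which two agents' values for one node differ. We identify a constant $\rho^*$, between $5.96$ and $5.97$, with the following property. For every fixed $\rho<\rho^*$, games of spread at most $\rho$ admit a fully polynomial-time additive approximation scheme for pure Nash equilibria, on any network and with any number of agents. For every fixed $\rho>\rho^*$, the same problem is PPAD-complete at inverse-polynomial accuracy. The tractable range includes games with several isolated equilibria.

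## 1 Introduction

Competitors for influence over a social network seldom want exactly the same thing. Firms earn different margins on the same customer, and parties need votes in different districts. The algorithm of Christia et al. (2021) for multi-agent influence games sets these differences aside by assuming that the game is constant-sum. The authors motivate this by the intractability of general games. That leaves a basic question open. Is tractability special to exact opposition of interests, or does it survive substantial disagreement? If it survives, where does it end?

We answer this question in their model. There is a set $V$ of $n$ nodes with directed edge weights $w_{j,i}\ge0$, and a set $K$ of $N$ agents. Node $i$ has prior beliefs $s_{i,k}\ge0$ with $\sum_k s_{i,k}=1$. Agent $k$ chooses expenditures $b_{i,k}\ge 0$ with $\sum_i b_{i,k}\le B_k$, where $B_k>0$ is her budget. The internal beliefs then become

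$$x_{i,k}=\frac{s_{i,k}+b_{i,k}}{p_i},\qquad p_i=1+\sum_{l\in K}b_{i,l}.$$

External beliefs follow the dynamics of Friedkin and Johnsen (1990),

$$z^t_{i,k}=\frac{x_{i,k}+\sum_j w_{j,i}z^{t-1}_{j,k}}{1+\sum_j w_{j,i}},$$

and converge to $z^\infty_{j,k}=\sum_i x_{i,k}A_{i,j}$. The *influence matrix* $A$ is nonnegative and is obtained by one matrix inversion.

Payoffs are linear throughout this paper. Agent $k$ has rewards $c_{j,k}\ge0$ and receives

$$U_k=\sum_j c_{j,k}z^\infty_{j,k}=\sum_i v_{i,k}x_{i,k},\qquad v_{i,k}=\sum_j A_{i,j}c_{j,k}.$$

We call $v_{i,k}$ the *value* of node $i$ to agent $k$. We assume that values are positive and scale them by a common factor so that the largest is $1$. The *spread* of the game is

$$\max_{i,k,l}\ v_{i,k}/v_{i,l}.$$

Different nodes may have very different values; the spread only compares agents at the same node. The linear constant-sum games of Christia et al. have spread $1$. An *$\varepsilon$-equilibrium* is a pure profile at which no agent can gain more than $\varepsilon$ by deviating.

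Our main result is the following.

**Theorem 1.1.** *There is a constant $\rho^*\in[5.96,5.97]$, given in Definition 2.1, such that the following holds for every fixed rational $\rho\ge1$.*

*(a) If $\rho<\rho^*$, an $\varepsilon$-equilibrium of any influence game with linear payoffs and spread at most $\rho$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*(b) If $\rho>\rho^*$, computing an $\varepsilon$-equilibrium of such games is PPAD-complete, even when $1/\varepsilon$ is polynomially bounded.*

In both parts the number of agents belongs to the input. Part (a) does not restrict the network, the priors or the budgets, which are written in binary. The degree of its polynomial depends on $\rho$. We make no claim about $\rho=\rho^*$.

Small spread can come from the agents or from the network. If rewards agree within a factor $\rho$ at every node, the spread is at most $\rho$ on every network. If instead $A_{i,j}\le\rho A_{i,j'}$ for all $i,j,j'$, the spread is at most $\rho$ for *all* rewards, once each agent's rewards are scaled to the same total. For example, the complete graph with edge weight $w$ has $A=(I+w\mathbf 1\mathbf 1^T)/(1+wn)$, so part (a) covers all such rewards when $w\ge0.21$.

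Our main technical insight concerns how spending responds to the shadow prices of the budgets. The response at a node is monotone with respect to a suitable $\ell_q$ norm, as long as no responding agent holds more than a critical share of the node, about $0.832$. Below $\rho^*$, only boundedly many agents can exceed this share at nodes where they spend. We guess their shadow prices and find the rest by a contraction. Above $\rho^*$, any number of agents can exceed it, and every norm $\ell_q$ fails at some node. We assemble these separate failures into one finite gadget, which simulates polymatrix games.

The threshold is not the point at which uniqueness is lost. Several isolated equilibria already occur at every spread above $3+2\sqrt2\approx5.83$ (Section 5).

**Additional Related Work.** In terms of values, our game is a lottery Blotto game (Friedman 1958) with head starts. It is closely related to the trading post of Shapley and Shubik (1977) and to proportional-share allocation (Feldman, Lai, and Zhang 2005). Kim, Kim, and Kim (2018) study two players with different values. Xu, Zenou, and Zhou (2022) analyze conflict networks through variational inequalities. Deng et al. (2024) give an approximation scheme for pairwise lottery contests with common prizes. Like them, we describe an equilibrium by one multiplier per agent, and we solve each node with the share functions of Cornes and Hartley (2005).

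Bichler and Ghosh (2026) and Pollatos and Kontogiannis (2026) prove PPAD-hardness for mixed equilibria of discrete winner-take-all Blotto games, a different payoff rule. Closest in spirit are the sharp thresholds of Hajiaghayi and Mahdavi (2026) for network Cournot games. They also embed polymatrix games in small perturbations of a baseline. Their thresholds occur where Euclidean monotonicity (Rosen 1965) fails, whereas our algorithm continues into a range where the equilibrium set can be disconnected.

We use several known tools. Forward iterations for non-Euclidean monotone operators are developed by Davydov et al. (2024). Searching a grid over a few coordinates is familiar from games of fixed rank (Kannan and Theobald 2010). The link between sign reversal and principal minors is due to Fiedler and Pták (1962). The passage from pointwise to coefficientwise positivity in Lemma 4.1 is of the kind studied by Einsiedler, Mouat, and Tuncel (2003).

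## 2 Preliminaries & the Threshold

**Notation.** We write $(b';b_{-k})$ for the profile $b$ with agent $k$'s strategy replaced by $b'$. We call $p_i$ the *price* of node $i$ and $x_{i,k}$ agent $k$'s *share*. We put $t_+=\max(t,0)$ and $\phi_q(t)=\operatorname{sign}(t)|t|^{q-1}$.

The payoff $U_k$ is nonnegative, nondecreasing, concave and separable in agent $k$'s own expenditures. Its marginals are

$$m_{i,k}=\frac{\partial U_k}{\partial b_{i,k}}=\frac{v_{i,k}(1-x_{i,k})}{p_i}.\tag{1}$$

If all values are at most $\bar v$, then all first partial derivatives of $U_k$ are at most $\bar v$ in absolute value, and its own second derivatives lie in $[-2\bar v,0]$.

### One Multiplier per Agent

Fix multipliers $a\in\mathbb R^K_{>0}$, where $1/a_k$ is the shadow price of agent $k$'s budget. Let $p_i(a)$ be the solution of

$$\sum_k\max\Big\{\frac{s_{i,k}}{p},\ 1-\frac{p}{a_kv_{i,k}}\Big\}=1.\tag{2}$$

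The left side is strictly decreasing in $p$, is at least $1$ at $p=1$, and tends to $0$. So the solution is unique, at least $1$, and continuous in $a$. Let $x_{i,k}(a)$ be the $k$-th term at the solution, and set

$$b_{i,k}(a)=p_i(a)x_{i,k}(a)-s_{i,k}\ge0,\qquad E_k(a)=\sum_i b_{i,k}(a).$$

The profile $b(a)$ has prices $p_i(a)$ and shares $x_{i,k}(a)$, although it may violate the budgets. Agent $k$ is *active* at $i$ if $b_{i,k}(a)>0$. In that case $p_i=a_kv_{i,k}(1-x_{i,k})$.

For $x\in[0,1)^S$ with $\sum_k x_k\le1$, define a matrix $J(x)$ by

$$(J(x)h)_k=(1-x_k)h_k+(2x_k-1)\pi,\qquad \pi=\frac{\sum_l(1-x_l)h_l}{1+\sum_l(1-2x_l)}.\tag{3}$$

The denominator is at least $\sum_l(1-x_l)>0$. Hence $|\pi|\le\|h\|_\infty$ and $\|J(x)h\|_\infty\le2\|h\|_\infty$. Note also that $\sum_k(J(x)h)_k=\pi$.

**Lemma 2.1.** *(i) Against $b_{-k}(a)$, no strategy within budget gives agent $k$ more than $U_k(b(a))+(B_k-E_k(a))/a_k$.*

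*(ii) Agent $k$ is inactive at $i$ if $a_kv_{i,k}\le1$. Also $p_i(a)\le\max(1,\max_k a_kv_{i,k})$.*

*(iii) Write $a=e^u$ coordinatewise. As $u$ moves along a line with direction $h$, the vector $b_{i,\cdot}$ is continuous and piecewise smooth. Almost everywhere, its derivative is $p_iJ(x_{i,S})h_S$ on the active set $S$ and zero elsewhere. Where $S$ is locally constant, $b_{i,\cdot}$ is analytic in $u$.*

*Proof.* By (1) and (2), $m_{i,k}\le1/a_k$, with equality when $k$ is active. By concavity, $b_{\cdot,k}(a)$ maximizes $U_k-\sum_i b_{i,k}/a_k$ over all nonnegative strategies. This gives (i). An active agent has $1\le p_i<a_kv_{i,k}$, and $p_i=1$ if nobody is active. This gives (ii).

For a fixed nonempty active set, (2) is a quadratic equation with a simple positive root. So $b_{i,\cdot}$ is a continuous selection from finitely many analytic maps, and is piecewise smooth along lines. For $k\in S$ we have $b_{i,k}=p_i-p_i^2e^{-u_k}/v_{i,k}-s_{i,k}$. Its derivative is
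$$p_i\big[(1-x_{i,k})h_k+(2x_{i,k}-1)\,\dot p_i/p_i\big].$$
These derivatives sum to $\dot p_i$, which forces $\dot p_i/p_i=\pi$. □

### The Threshold

When $\pi=1$, the coordinates of $J(x)h$ sum to $1$, and therefore

$$\sum_k\phi_q(h_k)(J(x)h)_k=1-\sum_k\big(1-\phi_q(h_k)\big)\big((1-x_k)h_k+2x_k-1\big).\tag{4}$$

Both halves of Theorem 1.1 depend on the sign of this expression.

**Definition 2.1.** For $1<q<\infty$, $0\le x<1$ and $\frac12\le\theta<1$, let

$$g_q(x)=\max_{h\in\mathbb R}\big(1-\phi_q(h)\big)\big((1-x)h+2x-1\big),\qquad \Gamma_q(\theta)=g_q(\theta)+g_q(1-\theta).$$

The *critical share* and the *threshold* are

$$\theta^*=\sup\{\theta:\ \Gamma_q(\theta)\le1\text{ for some }q\in(1,\infty)\},\qquad \rho^*=\frac1{1-\theta^*}.$$

The function $g_q$ is a maximum of affine functions, so it is convex. It is nonnegative and $g_q(0)=0$. Hence it is nondecreasing and superadditive, and $g_q(x)/x$ is nondecreasing. By convexity and symmetry about $\frac12$, the function $\Gamma_q$ is nondecreasing on $[\frac12,1)$.

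**Lemma 2.2.** $5.96\le\rho^*\le5.97$.

*Proof.* For $\theta=1-1/\rho$,

$$\rho\,\Gamma_q(\theta)=\max_h\,(1-\phi_q(h))(h+\rho-2)+\max_h\,(1-\phi_q(h))\big(1-(\rho-1)(1-h)\big).$$

Take $\rho=5.96$ and $q=5/3$. The first expression is at most $4.96$ for $h\ge0$. For $h=-t^3$ with $t\ge0$, it equals

$$6-(t-1)^2(t^3+2t^2+4t+2)-0.04(1+t^2)\le6-2(t-1)^2-0.08t\le5.9208.$$

The second expression is positive only if $0.79<h<1$. There $1-h^{2/3}\le\frac34(1-h)$, so it is at most $3/(16\cdot4.96)<0.038$. The total is below $5.96$, which proves the lower bound.

Now take $\rho=5.97$. At $h=-t$ with $0<t\le1$, the first expression is $(1+t^{q-1})(3.97-t)$, which is nonincreasing in $q$. At $h=0.9$, the second is $0.503(1-0.9^{q-1})$, which is positive and increasing in $q$.

- For $q\le1.5$, take $t=0.64$. The total exceeds $5.99$.
- For $1.5\le q\le1.6$, take $t=0.9$. The total exceeds $5.95+0.025$.
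- For $q\ge1.6$, take $t=1$. The total exceeds $5.94+0.0305$.

So $\Gamma_q(\theta)>1$ for every $q$, which proves the upper bound. □

## 3 Scalable Solution Methods Below the Threshold

In this section we prove Theorem 1.1(a). Fix $\rho<\rho^*$. By Definition 2.1 there are constants $\theta\ge\frac12$ and $q\in(1,\infty)$ with $\Gamma_q(\theta)\le1$ and $\rho(1-\theta)<1$. Put

$$t=\Big\lceil\frac1{1-\rho(1-\theta)}\Big\rceil.$$

We need three auxiliary lemmas. The first gives monotonicity when agents with large shares are held fixed. The second shows that there are few such agents. The third reduces the size of the budgets.

**Lemma 3.1.** *Let $x\in[0,1)^S$ with $\sum_kx_k\le1$, and suppose $h_k=0$ whenever $x_k>\theta$. Then $\sum_k\phi_q(h_k)(J(x)h)_k\ge0$.*

*Proof.* If $\pi=0$, every term is nonnegative. Otherwise, divide $h$ by $\pi$, which preserves the sign of the sum. We must then show that the sum on the right of (4) is at most $1$. Its $k$-th term is at most $g_q(x_k)$. Let $x_1$ be the largest share.

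- If $x_1<\frac12$, then $g_q(x_k)\le2x_kg_q(\frac12)$ for all $k$. The sum is at most $\Gamma_q(\frac12)\le1$.
- If $\frac12\le x_1\le\theta$, superadditivity bounds the sum by $\Gamma_q(x_1)\le1$.
- If $x_1>\theta$, then $h_1=0$ and the first term is $2x_1-1$. Every other share is below $\theta$, so $g_q(x_k)\le x_kg_q(\theta)/\theta\le2x_k$. The sum is at most $2x_1-1+2(1-x_1)=1$. □

**Lemma 3.2.** *Suppose the spread is at most $\rho$. If $k$ is active at $i$ and $x_{i,k}(a)>\theta$, then fewer than $t$ other agents $l$ have $a_l\ge a_k$.*

*Proof.* Each such agent satisfies

$$x_{i,l}\ge1-\frac{p_i}{a_lv_{i,l}}=1-\frac{a_kv_{i,k}}{a_lv_{i,l}}(1-x_{i,k})\ge1-\rho(1-\theta)\ge\frac1t.$$

The shares of the agents other than $k$ sum to less than $1$. □

**Lemma 3.3.** *For $0<\varepsilon<1$, any game can be transformed in polynomial time into a game with the same values and budgets at most $n/\varepsilon$, whose $\varepsilon'$-equilibria yield $(\varepsilon'+n\varepsilon)$-equilibria of the original.*

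*Proof.* Let agent $1$ have the largest budget, and require her to spend at least $\sigma=\varepsilon B_1/n$ on every node. Move this compulsory spending from her budget into her priors. Then divide all priors and budgets by $1+\sigma$. This describes the restricted game as an influence game with budgets at most $B_1/\sigma=n/\varepsilon$.

Only agent $1$ has lost strategies. She can replace any strategy $b'$ by $(1-\varepsilon)b'+\sigma\mathbf 1$. By concavity and nonnegativity, this keeps at least a $1-\varepsilon$ fraction of her payoff, which is at most $n$. □

*Proof. (of Theorem 1.1(a))* By Lemma 3.3, it suffices to find a $2\varepsilon$-equilibrium when all budgets are at most $n/\varepsilon$. Define

$$R=\lceil\ln(n/\varepsilon^2)\rceil+1,\qquad \mu=\frac{\varepsilon}{2N+R+1},\qquad F(u)=E(e^u)-B+\mu u.$$

By Lemma 2.1, both $E(e^u)$ and $F(u)$ are $L$-Lipschitz in the maximum norm on $[0,R]^K$, where $L=2ne^R+1$. This bound is polynomial. For a step size $\tau\le1/L$ chosen below, let

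$$\Phi(u)=\Pi\big(u-\tau F(u)\big),$$

where $\Pi$ clips each coordinate to $[0,R]$.

*Step 1: approximate fixed points give equilibria.* Suppose that

$$\|\Phi(u)-u\|_\infty\le\tau\mu.\tag{5}$$

For each agent $k$, one of three cases holds.

- $|F_k|\le\mu$. Then $-\mu(R+1)\le E_k-B_k\le\mu$.
- $F_k>\mu$ and $u_k\le\tau\mu$. Since $E_k$ vanishes when $u_k=0$, we get $E_k\le L\tau\mu\le\mu$. The same two bounds follow.
- $F_k<-\mu$ and $u_k\ge R-1$. Then $E_k<B_k$ and $(B_k-E_k)e^{-u_k}\le\varepsilon$.

In each case, Lemma 2.1(i) bounds her gain from deviating at $b(e^u)$ by $\varepsilon$, and she overspends by at most $\mu$. Removing all overspending changes any payoff, before or after a deviation, by at most $N\mu$. The result is a $2\varepsilon$-equilibrium.

*Step 2: fixing the leaders leaves a contraction.* Let $T$ be a set of $\min(t,N)$ agents, and let $y\in[0,R]^T$. Define the box

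$$\mathcal Q_y=\{u:\ u_T=y,\ \ 0\le u_k\le\min_{l\in T} y_l\ \text{ for }k\notin T\}.$$

Let $\Phi_y(u)$ be the coordinatewise projection of $u-\tau F(u)$ onto $\mathcal Q_y$.

Take distinct $u,u'\in\mathcal Q_y$. At every point of the segment between them, Lemma 3.2 shows that an active agent with share above $\theta$ belongs to $T$, where $u'-u$ vanishes. Apply Lemma 3.1 at every node and integrate using Lemma 2.1(iii). This gives

$$\sum_k\phi_q(u'_k-u_k)\big(F_k(u')-F_k(u)\big)\ge\mu\|u'-u\|_q^q.$$

Let $h$ and $d$ be $u'-u$ and $F(u')-F(u)$, restricted to $K\setminus T$ and divided by $\|u'-u\|_q$. Then $\|h\|_q=1$, $\|d\|_\infty\le L$ and $\sum_k\phi_q(h_k)d_k\ge\mu$. The function $\phi_q$ is Hölder continuous of order $\min(q-1,1)$ on $[-2,2]$. So, for a constant $C_q$,

$$\|h-\tau d\|_q^q\le1-q\tau\mu+C_qN(\tau L)^{\min(q,2)}.$$

Since $q>1$ is fixed, an inverse-polynomial $\tau$ makes this at most $1-q\tau\mu/2\le(1-\tau\mu/2)^q$. Projection does not increase any coordinate difference. Hence $\Phi_y$ is a contraction of $\mathcal Q_y$ in the $\ell_q$ norm, with factor $1-\tau\mu/2$.

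*Step 3: the algorithm.* Let $1/\eta=\lceil24N/(\tau\mu)^2\rceil$. Try every $T$ and every $y$ whose coordinates are multiples of $\eta$. For each, iterate $\Phi_y$ for $O(\log(NR/\eta)/(\tau\mu))$ steps, which brings the iterate within $\eta$ of the fixed point. Return any result that satisfies (5). There are at most $N^t(R/\eta+1)^t$ trials, so the running time is polynomial.

To see that some trial succeeds, let $u^*$ be a fixed point of $\Phi$, which exists by Brouwer's theorem. Let $T$ index its largest coordinates, and let $y$ be $u^*_T$ rounded up to the grid. Then $\hat u=(y,u^*_{K\setminus T})$ lies in $\mathcal Q_y$.

For $k\notin T$, the point $u^*_k$ is the projection of $u_k^*-\tau F_k(u^*)$ onto $[0,R]$. It is therefore also the projection onto the smaller interval $[0,\min_l y_l]$, which contains it. Thus $\|\Phi_y(\hat u)-\hat u\|_\infty\le\tau L\eta\le\eta$. By contraction, the fixed point of $\Phi_y$ is within $2N\eta/(\tau\mu)$ of $\hat u$.

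The result of this trial is then within $4N\eta/(\tau\mu)$ of $u^*$ in the maximum norm. The map $\Phi-\mathrm{id}$ is $3$-Lipschitz, so its residual is at most $\tau\mu/2$. The slack in (5) allows all evaluations, including bisection for (2), to use polynomially many bits. □

Lemma 3.3 and Step 1 do not use the spread. With $\tau=1/\lceil L\rceil$, they reduce every instance to finding a point of small residual for an efficiently computable Lipschitz map from a box to itself. That problem is in PPAD (Etessami and Yannakakis 2010). This proves the membership claim in Theorem 1.1(b).

## 4 Intractability Above the Threshold

Fix $\rho>\rho^*$ and a rational $\theta$ with $\theta^*<\theta<1-1/\rho$. Then $\theta>\frac34$, and $\Gamma_q(\theta)>1$ for all $q\in(1,\infty)$. Constants in this section may depend on $\rho$ but not on the instance.

A *pattern* is a rational vector $x$ with entries in $(0,\theta]$ and sum less than $1$. A *block* is a principal submatrix of $J(x)$, for a pattern $x$, placed on distinct indices of a larger matrix. Let $\mathcal C$ be the class of finite sums of blocks with positive rational weights. It is closed under taking principal submatrices. A pattern of length one has $J(x)=\frac12$, so $\mathcal C$ contains all nonnegative rational diagonal matrices.

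We first find an unstable matrix in $\mathcal C$. We use it to obtain a hard linear problem, and then embed that problem in an influence game.

### An Unstable Gadget

**Lemma 4.1.** *Some matrix in $\mathcal C$ has a negative principal minor.*

*Proof.* Let $x$ be a pattern, and let $h$ have nonzero coordinates with distinct absolute values. For real $q$, put

$$W_{x,h}(q)=\frac{\sum_k\phi_q(h_k)(J(x)h)_k}{\sum_k|h_k|^{q-1}}.$$

This is a weighted average of the numbers $\operatorname{sign}(h_k)(J(x)h)_k$. It extends to $q\in[-\infty,\infty]$ and is jointly continuous in $(x,h,q)$.

*Step 1: for every $q\in[-\infty,\infty]$, some pair has $W_{x,h}(q)<0$.* By continuity we may use limits of patterns. For $1<q<\infty$ we may also use any $h$ and perturb it afterwards.

For $1<q<\infty$, take $x=(\theta,1-\theta,0,\dots,0)$ with $m$ zeros. Let $h_1$ and $h_2$ attain the maxima defining $g_q(\theta)$ and $g_q(1-\theta)$. Set every other coordinate to $1+\xi/m$, where

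$$\xi=1-\sum_{k=1,2}\big((1-x_k)h_k+2x_k-1\big).$$

Then $\pi=1$. By (4), the numerator of $W$ is $1-\Gamma_q(\theta)-\xi\,(1-\phi_q(1+\xi/m))$, which is negative for large $m$.

For the remaining $q$, use

$$J(\theta,1-\theta)=\begin{pmatrix}2\theta(1-\theta)&\theta(2\theta-1)\\-(1-\theta)(2\theta-1)&2\theta(1-\theta)\end{pmatrix}.\tag{6}$$

Since $\theta>\frac34$, we have $J_{12}>J_{11}=J_{22}$. For $q=\infty$, take $h=(1,-1+\delta)$ with small $\delta>0$. For $q\le1$, take $h=(-\delta,1)$. Then $W$ averages $-J_{12}+O(\delta)$ and $J_{22}+O(\delta)$, with weight at least $\frac12$ on the former, so it is negative.

*Step 2: combining the pairs.* By compactness, there are finitely many pairs $(x^j,h^j)$ and an $\eta>0$ such that $\min_jW_{x^j,h^j}(q)<-\eta$ for all $q$. Choose a rational $\lambda>1$ close to $1$. After perturbing the $h^j$ and scaling them up, we may assume $|h^j_k|=\lambda^{n_{jk}}$ for integers $n_{jk}\ge0$. Define

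$$d_{jk}=\operatorname{sign}(h^j_k)(J(x^j)h^j)_k,\qquad \Psi_j(\zeta)=\sum_k(d_{jk}+\eta)\zeta^{n_{jk}},\qquad\Omega_j(\zeta)=\sum_k\zeta^{n_{jk}}.$$

With $\zeta=\lambda^{q-1}$, we have $\Psi_j/\Omega_j=W_{x^j,h^j}+\eta$. So the continuous functions $\psi_j=(-\Psi_j/\Omega_j)_+$ satisfy $\sum_j\psi_j\Psi_j/\Omega_j<0$ on the compact interval $[0,\infty]$.

Approximate each $\psi_j$ uniformly by a Bernstein polynomial in $\zeta/(1+\zeta)$, and clear denominators. This gives polynomials $Q_j$ with nonnegative rational coefficients such that $\sum_jQ_j\Psi_j<0$ on $(0,\infty)$.

By the theorem of Pólya (1928), a real polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by a large power of $1+\zeta$. Absorb this power into the $Q_j$. Now all coefficients of $\sum_jQ_j\Psi_j$ are nonpositive, and the $Q_j$ are not all zero. Write $Q_j=\sum_m\gamma_{jm}\zeta^m$.

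*Step 3: the matrix.* We use real numbers as indices. For each $(j,m)$ with $\gamma_{jm}>0$ and each sign $\sigma$, place $J(x^j)$ with weight $\gamma_{jm}\lambda^{-m}$ on the distinct indices $(\sigma\lambda^mh^j_k)_k$. Let $M\in\mathcal C$ be the sum, on the set of indices used. Let $y$ be the vector whose entry at each index is that index itself.

At an index $\pm\lambda^\nu$, the entry of $My$ multiplied by the sign of the index equals

$$\sum_{m+n_{jk}=\nu}\gamma_{jm}d_{jk}\le-\eta\sum_{m+n_{jk}=\nu}\gamma_{jm}<0.$$

The first inequality says that the coefficient of $\zeta^\nu$ in $\sum_jQ_j\Psi_j$ is nonpositive. Hence $(M+\Delta)y=0$ for a positive diagonal matrix $\Delta$. But

$$\det(M+\Delta)=\sum_S\det M_{S,S}\prod_{k\notin S}\Delta_{kk}\tag{7}$$

would be positive if no principal minor of $M$ were negative. □

**Lemma 4.2.** *There are $M^-,M^0\in\mathcal C$ whose proper principal minors are all positive, with $\det M^-<0=\det M^0$. The right and left kernels of $M^0$ are spanned by rational vectors $r$ and $\tilde r$ with $r_1=\tilde r_1=1$, and:*

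*(i) $r_j\tilde r_j>0$ for all $j$, and some $r_j$ is negative;*

*(ii) if $Y_j(M^0Y)_j\le0$ for all $j$, then $Y=Y_1r$.*

*Proof.* First note a property of blocks. If $h\ge0$ and $h_k=\max_l h_l>0$, then $0\le\pi\le h_k$ in (3). So for every pattern,

$$(J(x)h)_k\ge\min(x_k,1-x_k)\,h_k>0.\tag{8}$$

This passes to principal submatrices by padding with zeros. In particular, blocks have positive diagonals.

From Lemma 4.1, take a minimal principal submatrix with negative determinant. It has size at least two. Adding a small rational multiple of the identity gives $M^-$, by (7). Raising its $(1,1)$ entry until the determinant vanishes gives $M^0$. The amount added is rational, and the proper principal minors remain positive.

The adjugate of $M^0$ has rank one and positive diagonal. It is therefore a positive multiple of $r\tilde r^{\,T}$, with $r_j\tilde r_j>0$ for all $j$. If $r$ were positive, (8) at its largest coordinate would contradict $M^0r=0$. This proves (i).

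For (ii), let $Y\ne0$ have support $S$. The hypothesis gives $(M^0_{S,S}+\Delta)Y_S=0$ for a nonnegative diagonal matrix $\Delta$. By (7), this forces $S$ to contain all indices and $\Delta=0$. So $Y$ lies in the kernel. □

### A Hard Linear Problem

A *box problem* consists of a matrix $M$, a vector $f$ and radii $L_k>0$. A *$\delta$-solution* is a vector $y$ such that, for every $k$,

$$|y_k|\le L_k\qquad\text{and}\qquad (My+f)_k\,(y_k-y')\le\delta\ \text{ for all }y'\in[-L_k,L_k].\tag{9}$$

A family of box problems with $M\in\mathcal C$ is *bounded* if its patterns, weights and radii come from a fixed finite list, each index lies in $O(1)$ blocks, and $\|f\|_\infty=O(1)$.

**Lemma 4.3.** *For some bounded family and some constant $\delta>0$, finding a $\delta$-solution is PPAD-hard.*

*Proof.* Call a real square matrix $H$ *realizable* if for every $\beta>0$ there is a gadget of the following kind. It consists of a matrix $M\in\mathcal C$ on the indices of $H$ (the terminals) and some internal indices, rational radii for the internal indices, and a tolerance $\delta>0$. Whenever the terminal part $y$ of a vector $Y$ has entries in $[-1,1]$, and the internal indices satisfy (9) with $f=0$, we require
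$$|(MY)_k-(Hy)_k|\le\beta\quad\text{at every terminal }k.$$
By scaling, $[-1,1]$ may be replaced by any bounded interval.

Matrices in $\mathcal C$ are realizable. Realizability is preserved by limits, nonnegative multiples, placement in a larger matrix, and sums (using disjoint internal indices).

It is also preserved by taking the Schur complement of a positive diagonal entry $H_{kk}$. Make $k$ internal, with a radius large enough to contain $y^*=-\sum_{l\ne k}H_{kl}y_l/H_{kk}$, and use a gadget for $H$ that is valid on this range. Taking $y'=y^*$ in (9) gives

$$H_{kk}(y_k-y^*)^2-\beta|y_k-y^*|\le\delta.$$

So $y_k-y^*$ tends to zero uniformly with $\beta$ and $\delta$, which proves the claim.

Gaussian elimination on $M^-$ has positive pivots and ends with a negative $1\times1$ matrix. Hence *every* diagonal matrix is realizable.

Let $Z$ be the set of pairs $(\alpha_1,\alpha_2)$ for which the matrix $\begin{pmatrix}0&-\alpha_1\\-\alpha_2&0\end{pmatrix}$ is realizable. This set is closed under coordinatewise products. Indeed, place one such matrix on indices $(1,3)$ and another on $(3,2)$, set the $(3,3)$ entry to $1$, eliminate index $3$, and cancel the diagonal.

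By (6), $Z$ contains $(-1,(1-\theta)/\theta)$. The odd and even powers of this pair tend to $(-1,0)$ and $(1,0)$. So a single off-diagonal entry of either sign is realizable.

Rubinstein (2018) proved that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-Nash equilibrium of a polymatrix game with two actions per player, maximum degree three, and payoffs in $[0,1]$. Write player $k$'s probability of her first action as $(1+y_k)/2$. Her payoff is $-(Hy+f)_ky_k$ plus terms independent of $y_k$. Here $H$ has zero diagonal and at most three nonzero entries per row and column, and the entries of $H$ and $f$ are bounded. The $\varepsilon_0$-equilibria are exactly the $\varepsilon_0$-solutions of $(H,f)$ with unit radii.

Round the entries of $H$ to multiples of a small rational constant. Replace each nonzero entry by a gadget with a small constant error $\beta$. The resulting family is bounded. For a small enough constant $\delta$, its $\delta$-solutions restrict to $\varepsilon_0$-solutions of $(H,f)$. □

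In an influence game it is easy to bound a multiplier from above, by offering the agent many further nodes on which to spend. We use $M^0$ to turn such upper bounds into two-sided ones.

Take an instance $(M,f,L)$ from Lemma 4.3 and a positive integer $\Lambda$. To each index $k$, attach a fresh copy of $\Lambda M^0$, identifying the first index of the copy with $k$. Give the $j$-th index of the copy the bound $L_k|r_j|$, and extend $f$ by zeros. Call the result $(\hat M,\hat f,\hat L)$.

**Lemma 4.4.** *For every constant $C$ there are constants $\Lambda$ and $\beta>0$ with the following property. Suppose $y$ and $\omega\ge0$ satisfy, for all $k$,*

$$-C\le y_k\le\hat L_k+\beta,\qquad|(\hat My+\hat f)_k+\omega_k|\le\beta,\qquad\omega_k>0\Rightarrow y_k\ge\hat L_k.\tag{10}$$

*Then clipping the original coordinates of $y$ to their intervals gives a $\delta$-solution of $(M,f,L)$.*

*Proof.* Assume $\beta\le1$. The constants hidden below do not depend on $\Lambda$. Fix an original index $k$. Let $Y$ and $\omega'$ be the restrictions of $y$ and $\omega$ to its copy, and let $F=(My+f)_k=O(1)$. With $e_1$ the first unit vector,

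$$\|\Lambda M^0Y+Fe_1+\omega'\|_\infty\le\beta.\tag{11}$$

Since $Y_j\omega'_j\ge0$, we get $Y_j(M^0Y)_j\le O(1/\Lambda)$ for all $j$. Fix $\nu>0$. By Lemma 4.2(ii) and compactness, $\|Y-y_kr\|_\infty\le\nu$ once $\Lambda$ is large. As $r$ has entries of both signs, the upper bounds in (10) give $|y_k|\le L_k+O(\beta+\nu)$.

Multiplying the vector in (11) by $\tilde r^{\,T}$ gives $|F+\sum_j\tilde r_j\omega'_j|\le\beta\|\tilde r\|_1$. Suppose $F>\beta\|\tilde r\|_1$. Then some $j$ has $\omega'_j>0$ and $\tilde r_j<0$. For this $j$ we have $r_j<0$ and $Y_j\ge L_k|r_j|$, so $y_k\le-L_k+O(\nu)$. Symmetrically, $F<-\beta\|\tilde r\|_1$ implies $y_k\ge L_k-O(\nu)$.

Clipping changes each coordinate, and each $F$, by $O(\beta+\nu)$. The clipped vector is therefore an $O(\beta+\nu)$-solution. Take $\beta$ and $\nu$ small. □

### The Influence Game

*Proof. (of Theorem 1.1(b))* Membership was shown in Section 3. For hardness, start from Lemma 4.3. Define the price of a pattern to be $P(x)=1/(1-\sum_kx_k)$. Multiplying $(M,f,\delta)$ and $M^0$ by constants, we may assume that the weight of every block is an integer multiple of the price of its pattern. Form $(\hat M,\hat f,\hat L)$, and split its blocks into copies of weight exactly $P(x)$.

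Some blocks omit coordinates of their patterns. Complete each of them with fresh indices, which we call *anchored*. An anchored index has $\hat f_k=0$ and $\hat L_k=1$. It also receives $\Lambda'$ blocks with pattern $(\frac12)$ and weight $2$, which add $\Lambda'$ to its diagonal entry. We obtain

$$\tilde M=\sum_iP_iJ(x^i),$$

where block $i$ is placed on an index set $S_i$ and $P_i=P(x^i)$. Every index lies in at least one block. The constants will be chosen in the order $C$, then $(\Lambda,\beta)$, then $\Lambda'$, and finally a small rational $\tau>0$.

*The game.* There is one agent for each index. There is also an *incumbent*, who has prior $1$ at every node. For now she has no budget, and $k$ ranges over the other agents. Put $\kappa=1/(\rho(1-\theta))<1$.

- Agent $k$ has budget $B_k=\sum_{i:k\in S_i}P_ix^i_k-\tau\hat f_k$.
- Each block $i$ gives a *contest node*. Its value is $P_i/(1-x^i_k)$ for $k\in S_i$ and $\kappa P_i$ for everyone else.
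- Each agent $k$ owns $\lceil3N(\max_lB_l+1)/\tau^2\rceil$ *wall nodes*. Their value is $1/(1+\tau\hat L_k)$ for her and $\kappa$ for everyone else.

The network has no edges, so rewards equal values. For small $\tau$, the budgets $B_k$ are positive and $\kappa(1+\tau\hat L_k)<1$. The spread is then at most $1/(\kappa(1-\theta))=\rho$. The game has polynomial size. Its values lie in a constant range $[\kappa,\bar v]$, and we leave them unnormalized, which changes $\varepsilon$ only by a constant factor.

With the incumbent inactive, equation (2) reads

$$\frac1p+\sum_k\Big(1-\frac p{a_kv_{i,k}}\Big)_+=1.\tag{12}$$

At $a=\mathbf 1$, contest node $i$ has price $P_i$, active set $S_i$ and shares $x^i$.

*Step 1: an approximate equilibrium gives multipliers.* Let $b$ be a $\xi^2$-equilibrium, for a small inverse polynomial $\xi$. Its prices are at most $\bar P=1+\sum_kB_k$. The incumbent's share is $1/p_i$, so (1) gives $m_{i,k}\ge\kappa/\bar P^2$. Define $a_k=1/\max_im_{i,k}$.

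Agent $k$ leaves less than $\xi$ unspent, since otherwise she could gain $\xi/a_k-\bar v\xi^2>\xi^2$. If $b_{i,k}\ge\xi$, she can move $\xi$ from $i$ to her best node, which shows that $1/a_k-m_{i,k}\le(2\bar v+1)\xi$. If $b_{i,k}<\xi$, then $x_{i,k}<\xi$. Since $x_{i,k}=1-p_im_{i,k}/v_{i,k}$, in both cases

$$0\le x_{i,k}-\Big(1-\frac{p_i}{a_kv_{i,k}}\Big)_+\le O(\bar P\xi).$$

So at $p=p_i$, the left side of (12) lies between $1-O(N\bar P\xi)$ and $1$. All its terms are nonincreasing in $p$. Hence $p_i(a)\le p_i$, and each term, including $1/p$, changes by $O(N\bar P\xi)$ between the two prices. It follows that $|b_{i,k}-b_{i,k}(a)|=O(N\bar P^3\xi)$. For a suitable inverse polynomial $\xi$,

$$|E_k(a)-B_k|\le\tau^2\quad\text{for all }k.\tag{13}$$

Write $a_k=1+\tau y_k$. We show that the non-anchored coordinates of $y$ satisfy (10).

*Step 2: upper bounds.* Let $k$ maximize $\alpha=a_k/(1+\tau\hat L_k)$, and suppose $\alpha>1$. At her wall nodes, $a_kv_{i,k}=\alpha$ and $a_lv_{i,l}\le\alpha$ for all $l$. So she spends at least as much there as any other agent. Equation (12) gives $p_i\ge\sqrt\alpha$, so she spends at least $(\sqrt\alpha-1)/N$ on each of them.

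By (13) and the number of wall nodes, $\sqrt\alpha\le1+\tau^2/3$. Thus $\alpha\le1+\tau^2$ in all cases, and

$$y_l\le\hat L_l+2\tau\le C_0:=\max_j\hat L_j+1\quad\text{for all }l.$$

*Step 3: lower bounds.* Now let $k$ minimize $\alpha=a_k$, and suppose $\alpha<1$. At a contest node, substituting $p=\alpha P_i$ and $p=(1+C_0\tau)P_i$ in (12) shows that $\chi=p_i(a)/P_i$ lies in $[\alpha,1+C_0\tau]$. So agent $k$ spends nothing at contest nodes with $k\notin S_i$. She spends nothing at wall nodes either, by Lemma 2.1(ii).

Suppose $k\in S_i$, and write $x=x^i_k$. Then $b_{i,k}(a)/P_i$ is the positive part of

$$\chi-\chi^2(1-x)/\alpha\le\chi x-(1-x)(\chi-\alpha).$$

The right side is affine in $\chi$. Checking its two endpoints gives

$$b_{i,k}(a)/P_i\le x+C_0\tau-c_0(1-\alpha),$$

where $c_0>0$ is the least value of $\min(x,1-x)$ over all entries of the patterns in use. Sum over the blocks containing $k$, whose prices total at least $1$, and use (13). This gives $c_0(1-\alpha)\le\tau(C_0+\|\hat f\|_\infty+1)$.

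Hence $\|y\|_\infty\le C$ for a constant $C$ that does not depend on $\Lambda$, $\Lambda'$ or $\tau$. Choose $\Lambda$ and $\beta$ from Lemma 4.4 for this $C$.

*Step 4: linearization.* All multipliers are now within $C\tau$ of $1$. For small $\tau$, the active set of contest node $i$ is therefore exactly $S_i$. At a wall node only the owner $k$ can be active, and only if $y_k>\hat L_k$. Let $\tau\omega_k\ge0$ be her total spending on wall nodes.

Each agent lies in a bounded number of blocks, with patterns from a finite list. So Lemma 2.1(iii) and Taylor's theorem give

$$E_k(a)-B_k=\tau\big((\tilde My+\hat f)_k+\omega_k\big)+O(\tau^2).$$

By (13), $|(\tilde My+\hat f)_k+\omega_k|\le\beta/2$ once $\tau$ is small in terms of all earlier constants.

For an anchored index, $(\tilde My)_k=\Lambda'y_k+O(1)$, with a constant independent of $\Lambda'$. Since $y_k\omega_k\ge0$, this gives $|y_k|=O(1/\Lambda')$. For large $\Lambda'$, deleting the anchored coordinates changes each remaining entry of $\tilde My$ by at most $\beta/2$. Taking also $2\tau\le\beta$, we obtain (10). Lemma 4.4 now yields a $\delta$-solution of the original box problem in polynomial time.

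Finally, give the incumbent the positive budget $\xi^2/(4\bar v)$. Deleting her spending changes any payoff by at most $\xi^2/4$. So a $(\xi^2/2)$-equilibrium of this game gives a $\xi^2$-equilibrium of the game just analyzed. □

The absence of edges is only a convenience. The same values can be produced on any network on these nodes whose weighted in-degrees and out-degrees are below a small constant. Indeed, $A^{-1}$ is then close to the identity, so the rewards $A^{-1}v_{\cdot,k}$ are positive.

## 5 Case Study: Two-agent Games Below the Threshold

We show that Theorem 1.1(a) reaches beyond uniqueness of equilibrium. The example is the two-player game with opposite weights of Feldman, Lai, and Zhang (2005), with priors added.

**Proposition 5.1.** *For every $\rho>3+2\sqrt2$, some game with two agents, two nodes and spread $\rho$ has three isolated equilibria.*

*Proof.* Let $v_{1,1}=v_{2,2}=1$ and $v_{1,2}=v_{2,1}=1/\rho$. Let all priors be $\frac12$, and let both budgets equal $B$. A profile with positive expenditures is an equilibrium exactly when it exhausts both budgets and $m_{i,k}=1/a_k$ for some multipliers $a$.

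Put $r=a_1/a_2$. The conditions on the marginals give $p_1=a_1/(\rho r+1)$ and $p_2=a_1/(r+\rho)$, with shares proportional to $a_kv_{i,k}$. The two agents spend equal amounts exactly when

$$\frac{\rho r-1}{(\rho r+1)^2}+\frac{r-\rho}{(r+\rho)^2}=0,$$

that is, when $(r-1)\big(r^2-(\rho+\rho^{-1}-4)r+1\big)=0$. This equation has three distinct positive roots, since $\rho+\rho^{-1}>6$.

For each root, one choice of $a_1$ makes both agents spend $B$. For large $B$, all expenditures are then positive. These are the only three equilibria with positive expenditures, so each is isolated. □

Thus, for spreads between $3+2\sqrt2$ and $\rho^*$, equilibria can be approximated efficiently even though they need not form a convex set. In particular, they need not be the optimal solutions of a convex program in the strategies, as they are in the constant-sum case.

## 6 Conclusions & Future Research

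For linear payoffs, efficient approximation of equilibria does not require a constant-sum game. It tolerates disagreement about node values by any fixed factor below $\rho^*$, and becomes PPAD-complete at any fixed factor above it.

Three questions remain. The first is the complexity at $\rho^*$ itself. The second is for which spreads the dependence on $1/\varepsilon$ can be made polylogarithmic. The third is for which spreads decentralized learning converges. The inner loop of our algorithm is a simple pacing rule, in which each agent adjusts her multiplier according to her own overspending, but the search over the leading agents is centralized.
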